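\documentclass[journal]{IEEEtran}

\usepackage{amsfonts,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\rF}{\mathrm{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\newcommand{\argmax}{\mathop{\mathrm{argmax}}}

\begin{document}

\title{A Simple Convergence Proof for Bounded Projection Matrix Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bounded projection matrix approximation is a refinement of spectral clustering. Zhai, Chen, and Sun solve its penalized form by the alternating direction method of multipliers (ADMM) and prove that every limit point satisfies the KKT conditions. This paper gives a simpler proof of their theorem. Along the iteration, the augmented Lagrangian is a sum of three squared distances from the projection variable. The first point is fixed, and each entry of the other two moves toward that variable without passing it. Descent follows with no Lipschitz estimate and no balancing of constants, and the lower bound is automatic.
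\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ommunity} detection asks for the $K$ groups underlying a similarity matrix $A\in\mathbb{R}^{n\times n}$. Spectral clustering reads them off the point nearest to $A$ in $\cP_K$, the set of rank-$K$ orthogonal projection matrices. The projection that encodes a true partition has small non-negative entries, and spectral clustering ignores this information.

Zhai, Chen, and Sun~\cite{zhai2023} therefore penalize the entries that leave a given interval $[\alpha,\beta]$. Their relaxed bounded projection matrix approximation (RBPMA) problem is
\begin{equation}\label{problem}
\min_{X\in\cP_K}\ \|A-X\|_{\rF}^2+\lambda\sum_{ij}g(X_{ij}),
\end{equation}
where $\lambda>0$ and $g$ is the squared distance to $[\alpha,\beta]$. Their main theorem states that, for ADMM with parameter $\rho=4\lambda$, all limit points satisfy the KKT conditions of \eqref{problem}.

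The usual difficulty in such a theorem is that the dual update raises the augmented Lagrangian. One estimates this increase, offsets it by the primal decrease, and then shows separately that the Lagrangian is bounded below. For problem \eqref{problem}, two observations replace all of this work:
\begin{itemize}
\item[1)] At every iterate after the initial one, the augmented Lagrangian is a weighted sum of the squared distances from $X$ to $A$, to the auxiliary variable $Y$, and to the matrix $Z$ obtained by clipping $Y$ to $[\alpha,\beta]$.
\item[2)] Each entry of $Y$ and of $Z$ moves toward the corresponding entry of $X$ and does not pass it.
\end{itemize}
The first is the expansion of one square, and the second is a comparison of signs. Together they prove the theorem for every $\rho>2\lambda$, every initialization, and every way of breaking ties between eigenvalues.

\subsection{Related Work}

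The proof in \cite{zhai2023} follows the standard scheme for nonconvex ADMM~\cite{hong2016,li2015,wang2019}, which begins by bounding dual increments by primal increments. The result was extended to other smooth convex penalties in \cite{zhai2024}, and Riemannian algorithms for such models appear in \cite{liang2026}.

A second approach goes through Douglas--Rachford splitting. Li and Pong~\cite{li2016} use a merit function containing squares of both signs and apply it to squared distance objectives. Themelis and Patrinos~\cite{themelis2020} give the most streamlined general analysis that we know. Their results already yield the range $\rho>2\lambda$, so we claim no novelty for it. Their descent estimate \cite[Theorem~4.1]{themelis2020} still has to absorb a negative multiple of the squared dual increment, which they do with a refined lower bound for smooth functions. No such term arises in our proof. In exchange, we use the specific form of the penalty in \eqref{problem}.

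From these works we keep the augmented Lagrangian as a potential, the identity \eqref{dual} for the multiplier, and the final passage to a subsequence. The term $\|X-Z^k\|_{\rF}^2$ in Lemma~\ref{squares} is the distance majorization surrogate of Chi, Zhou, and Lange~\cite{chi2014}. Our contribution is to find this surrogate inside the ADMM Lagrangian and to obtain descent from the ordering in Lemma~\ref{between}.

\section{Bounded Projection Matrix Approximation}

This section recalls the penalty and the algorithm of \cite{zhai2023}. Scalar functions act on matrices entrywise, and ``between'' includes the endpoints, in either order.

\subsection{Differentiable Convex Penalty}

Let $\alpha\le\beta$, and let $P(t)=\min\{\max\{t,\alpha\},\beta\}$ be the point of $[\alpha,\beta]$ nearest to $t$. The penalty is
\[
g(t)=(\min\{t-\alpha,0\})^2+(\min\{\beta-t,0\})^2,
\]
so that
\begin{equation}\label{penalty}
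g(t)=(t-P(t))^2,\qquad g'(t)=2(t-P(t)).
\end{equation}
Both $P$ and $g'$ are continuous and non-decreasing.

\subsection{Algorithm}

For $\rho>0$, the augmented Lagrangian is
\begin{align*}
\cL_\rho(X,Y,\Lambda)={}&\|A-X\|_{\rF}^2+\lambda\sum_{ij}g(Y_{ij})\\
&+\langle\Lambda,X-Y\rangle+\frac{\rho}{2}\|X-Y\|_{\rF}^2.
\end{align*}
From arbitrary $X^0,Y^0,\Lambda^0\in\mathbb{R}^{n\times n}$, ADMM computes
\begin{align}
X^{k+1}&\in\argmin_{X\in\cP_K}\cL_\rho(X,Y^k,\Lambda^k),\label{X}\\
Y^{k+1}&=\argmin_{Y}\cL_\rho(X^{k+1},Y,\Lambda^k),\label{Y}\\
\Lambda^{k+1}&=\Lambda^k+\rho(X^{k+1}-Y^{k+1}).\label{Lambda}
\end{align}

Since $\|X\|_{\rF}^2=K$ on $\cP_K$, step \eqref{X} says that
\begin{equation}\label{W}
X^{k+1}\in\argmax_{X\in\cP_K}\langle X,W^k\rangle,\quad W^k=2A+\rho Y^k-\Lambda^k.
\end{equation}
Ky Fan's principle \cite{fan1949,overton1992} translates this into eigenvectors: for symmetric $W$, a matrix maximizes $\langle\cdot,W\rangle$ over $\cP_K$ if and only if it projects onto the span of $K$ orthonormal eigenvectors belonging to the $K$ largest eigenvalues of $W$. We call such a matrix a \emph{top-$K$ projection} of $W$. It is unique unless the $K$-th and $(K+1)$-th eigenvalues coincide. If $W$ is not symmetric, the term refers to its symmetric part, which alone determines $\langle X,W\rangle$.

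The first-order condition of \eqref{Y} is $\lambda g'(Y^{k+1})=\Lambda^k+\rho(X^{k+1}-Y^{k+1})$, and its right side is $\Lambda^{k+1}$. Hence
\begin{equation}\label{dual}
\Lambda^k=\lambda g'(Y^k),\qquad k\ge1.
\end{equation}

\section{Convergence Theory}

We prove the two observations in turn and then deduce the theorem. Throughout, we write
\[
Z^k=P(Y^k),\qquad \mu=\rho/2-\lambda.
\]
The choice $\rho=4\lambda$ of \cite{zhai2023} gives $\mu=\lambda$. First, we express the augmented Lagrangian through squared distances.

\begin{lemma}\label{squares}
For every $k\ge1$ and every $X$,
\begin{multline}\label{sos}
\cL_\rho(X,Y^k,\Lambda^k)\\
=\|X-A\|_{\rF}^2+\lambda\|X-Z^k\|_{\rF}^2+\mu\|X-Y^k\|_{\rF}^2.
\end{multline}
\end{lemma}

\begin{proof}
By \eqref{penalty} and \eqref{dual}, $\sum_{ij}g(Y^k_{ij})=\|Y^k-Z^k\|_{\rF}^2$ and $\Lambda^k=2\lambda(Y^k-Z^k)$. Squaring $X-Z^k=(Y^k-Z^k)+(X-Y^k)$ therefore gives
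\begin{multline*}
\lambda\|X-Z^k\|_{\rF}^2\\
=\lambda\sum_{ij}g(Y^k_{ij})+\langle\Lambda^k,X-Y^k\rangle+\lambda\|X-Y^k\|_{\rF}^2.
\end{multline*}
Add $\|X-A\|_{\rF}^2+\mu\|X-Y^k\|_{\rF}^2$ to both sides.
\end{proof}

Next, we locate the new values of $Y$ and $Z$.

\begin{lemma}\label{between}
For every $k\ge1$ and all $i,j$, the entry $Y^{k+1}_{ij}$ lies between $Y^k_{ij}$ and $X^{k+1}_{ij}$, and the entry $Z^{k+1}_{ij}$ lies between $Z^k_{ij}$ and $X^{k+1}_{ij}$.
\end{lemma}

\begin{proof}
Write $x=X^{k+1}_{ij}$, $y=Y^k_{ij}$, and $y^+=Y^{k+1}_{ij}$. By \eqref{Lambda} and \eqref{dual},
\[
\rho(x-y^+)=\lambda\bigl(g'(y^+)-g'(y)\bigr).
\]
As $g'$ is non-decreasing, $y\le y^+$ implies $y^+\le x$, and $y\ge y^+$ implies $y^+\ge x$. This is the first claim.

As $P$ is non-decreasing, $P(y^+)$ then lies between $P(y)$ and $P(x)$. The nearest point $P(x)$ lies between $x$ and any point of $[\alpha,\beta]$, in particular $P(y)$. Thus $P(y^+)$ lies between $P(y)$ and $x$.
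\end{proof}

Finally, we obtain the main result. Its case $\rho=4\lambda$ is Theorem~1 of \cite{zhai2023}.

\begin{theorem}\label{main}
Let $\rho>2\lambda$. Every limit point $(X^*,Y^*,\Lambda^*)$ of the sequence $(X^k,Y^k,\Lambda^k)$ satisfies the KKT conditions
\begin{equation}\label{kkt}
\left\{
\begin{aligned}
&X^*=Y^*,\\
&X^*\textnormal{ is a top-}K\textnormal{ projection of }W^*,\\
&\Lambda^*+\rho(Y^*-X^*)=\lambda g'(Y^*),
\end{aligned}\right.
\end{equation}
where $W^*=2A+\rho Y^*-\Lambda^*$.
\end{theorem}

\begin{proof}
For $k\ge1$, put $L_k=\cL_\rho(X^k,Y^k,\Lambda^k)$. Since $\mu>0$, \eqref{sos} shows that $L_k\ge0$.

If $b$ lies between $a$ and $x$, then $(x-a)^2\ge(x-b)^2+(b-a)^2$. Fix $X=X^{k+1}$ in \eqref{sos} and replace $(Y^k,Z^k)$ by $(Y^{k+1},Z^{k+1})$. By Lemma~\ref{between}, the second term does not increase, and the third drops by at least $\mu\|Y^{k+1}-Y^k\|_{\rF}^2$. Together with \eqref{X}, this gives
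\[
L_k\ge\cL_\rho(X^{k+1},Y^k,\Lambda^k)\ge L_{k+1}+\mu\|Y^{k+1}-Y^k\|_{\rF}^2.
\]
So $L_k$ converges, and $Y^{k+1}-Y^k\to0$.

Now let $k\to\infty$ along a subsequence on which $(X^k,Y^k,\Lambda^k)\to(X^*,Y^*,\Lambda^*)$. Then $Y^{k-1}\to Y^*$ as well, so \eqref{dual} shows that $\Lambda^{k-1}$ and $\Lambda^k$ have the same limit $\Lambda^*=\lambda g'(Y^*)$. Hence \eqref{Lambda} yields $X^*=Y^*$, and the first and third conditions in \eqref{kkt} hold. For each $X\in\cP_K$, \eqref{W} gives
\[
\langle X^*-X,W^*\rangle=\lim\,\langle X^k-X,W^{k-1}\rangle\ge0.
\]
Since $\cP_K$ is closed, it contains $X^*$. Thus $X^*$ maximizes $\langle\cdot,W^*\rangle$ over $\cP_K$, which is the second condition.
\end{proof}

\section{Community Detection}

For groups of sizes $n_1,\ldots,n_K$, the bounds used in \cite{zhai2023} are $\alpha=0$ and $\beta=\max_\ell 1/n_\ell$. Theorem~\ref{main} applies to every observed similarity matrix, since no eigengap is used. Limit points also exist: $\cP_K$ is compact, $\mu\|X^k-Y^k\|_{\rF}^2\le L_1$ for $k\ge1$, and $\Lambda^k$ is a continuous function of $Y^k$.

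Our decomposition also describes what the method computes. Substituting \eqref{penalty} into \eqref{kkt} shows that $X^*$ is a top-$K$ projection of
\[
\tfrac12W^*=A+\lambda P(X^*)+\mu X^*.
\]
These are the three points of \eqref{sos} with their weights. A limit of the algorithm is thus the spectral clustering projection of a similarity matrix reinforced by that projection and by its clipped copy.

\begin{thebibliography}{11}

\bibitem{zhai2023}
Zheng Zhai, Hengchao Chen, and Qiang Sun.
\newblock Bounded projection matrix approximation with applications to community detection.
\newblock {\em arXiv preprint arXiv:2305.15430}, 2023.

\bibitem{hong2016}
Mingyi Hong, Zhi-Quan Luo, and Meisam Razaviyayn.
\newblock Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems.
\newblock {\em SIAM Journal on Optimization}, 26(1):337--364, 2016.

\bibitem{li2015}
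Guoyin Li and Ting~Kei Pong.
\newblock Global convergence of splitting methods for nonconvex composite optimization.
\newblock {\em SIAM Journal on Optimization}, 25(4):2434--2460, 2015.

\bibitem{wang2019}
Yu~Wang, Wotao Yin, and Jinshan Zeng.
\newblock Global convergence of {ADMM} in nonconvex nonsmooth optimization.
\newblock {\em Journal of Scientific Computing}, 78(1):29--63, 2019.

\bibitem{zhai2024}
Zheng Zhai, Jialu Xu, Mingxin Wu, and Xiaohui Li.
\newblock Regularized projection matrix approximation with applications to community detection.
\newblock {\em arXiv preprint arXiv:2405.16598}, 2024.

\bibitem{liang2026}
Zhuan Liang and Zheng Zhai.
\newblock Regularized optimization on {G}rassmann manifold: Theory, algorithm and applications.
\newblock {\em arXiv preprint arXiv:2607.21039}, 2026.

\bibitem{li2016}
Guoyin Li and Ting~Kei Pong.
\newblock {D}ouglas--{R}achford splitting for nonconvex optimization with application to nonconvex feasibility problems.
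\newblock {\em Mathematical Programming}, 159:371--401, 2016.

\bibitem{themelis2020}
Andreas Themelis and Panagiotis Patrinos.
\newblock {D}ouglas--{R}achford splitting and {ADMM} for nonconvex optimization: Tight convergence results.
\newblock {\em SIAM Journal on Optimization}, 30(1):149--181, 2020.

\bibitem{chi2014}
Eric~C. Chi, Hua Zhou, and Kenneth Lange.
\newblock Distance majorization and its applications.
\newblock {\em Mathematical Programming}, 146:409--436, 2014.

\bibitem{fan1949}
Ky~Fan.
\newblock On a theorem of {W}eyl concerning eigenvalues of linear transformations {I}.
\newblock {\em Proceedings of the National Academy of Sciences}, 35(11):652--655, 1949.

\bibitem{overton1992}
Michael~L. Overton and Robert~S. Womersley.
\newblock On the sum of the largest eigenvalues of a symmetric matrix.
\newblock {\em SIAM Journal on Matrix Analysis and Applications}, 13(1):41--45, 1992.

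\end{thebibliography}

\end{document}
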